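\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Exact one-sided concentration near the mean\\ for log-concave distributions and convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For each $\de>0$, we find the minimum of $P(0<X<\de)$ over log-concave random variables $X$ with mean $0$ and variance $1$. The minimizing law is unique and is a truncated exponential one. Hence a conjecture of Pinelis fails for every $\de>0$. We also solve the problem for $s$-concave densities with $0<s\le1$, and thereby for convex bodies in each dimension $n\ge2$.
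\end{abstract}

\section{Summary and discussion}

Write $L$ for the class of real random variables (r.v.'s) that have mean $0$, variance $1$, and a log-concave p.d.f. For real $t>0$, put
\[
\sigma(t):=\sqrt{1-\frac{t^2}{\sinh^2t}},\qquad K(t):=\frac{e^{t\coth t-1}}{2\sinh t},
\]
and let $X_t\in L$ be obtained by standardizing a r.v.\ whose p.d.f.\ is proportional to $e^{-y}$ on $(-t,t)$.

\begin{theorem}\label{th:main}
For each real $\de>0$, the equation
\begin{equation}\label{eq:t}
\sigma(t)\big(e^{\de\sigma(t)}-1\big)=\de\,(t\coth t-1)
\end{equation}
has exactly one root $t=t_\de\in(0,\infty)$, and every $X\in L$ satisfies
\begin{equation}\label{eq:main}
P(0<X<\de)\ge m(\de):=K(t_\de)\big(1-e^{-\de\sigma(t_\de)}\big).
\end{equation}
Equality holds if and only if $X$ has the distribution of $X_{t_\de}$.
\end{theorem}

\begin{corollary}\label{cor:simple}
For each real $\de>0$,
\begin{equation}\label{eq:simple}
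\frac{\de}{\sqrt{12}+e\de}\le\frac{1-e^{-e\de/\sqrt{12}}}{e}\le m(\de)
<\min\Big(\frac\de{\sqrt{12}},\,\frac{1-e^{-\de}}e\Big).
\end{equation}
In particular, both lower bounds are asymptotically exact as $\de\downarrow0$ and as $\de\to\infty$.
\end{corollary}

Pinelis \cite[Theorem 1.1]{P1} proved that $P(0<X<\de)\ge\de/(72+301.68\,\de)$ for $X\in L$. By \eqref{eq:simple}, the best constants in place of $72$ and $301.68$ are $\sqrt{12}$ and $e$. He also conjectured that the centered exponential law is a minimizer, so that the minimum would be $e^{-1}(1-e^{-\de})$. For small $\de$ the uniform law already refutes this. Corollary~\ref{cor:simple} shows that the conjectured bound fails for every $\de$. It also shows that this bound becomes valid when $\de$ in it is multiplied by $e/\sqrt{12}=0.784\ldots$, and that no larger constant factor works for all $\de$.

The two limiting cases of \eqref{eq:main} are known. If $X\in L$ has p.d.f.\ $f$, then
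\begin{equation}\label{eq:known}
f(0)\ge1/\sqrt{12}\qquad\text{and}\qquad P(X>0)\ge1/e .
\end{equation}
The first inequality is due to Fradelizi \cite[Theorem 8]{F}. The second is the log-concave form \cite[Lemma 5.4]{LV} of Gr\"unbaum's inequality \cite{G}. We use both in the proofs.

The closest recent results are the following.
\begin{itemize}
\item[(i)] Pinelis \cite[Theorem 2.5]{P2} gave the exact bounds on $P(X\ge b)$ over $L$. With $S(b)$ denoting the upper one, it follows that $P(0<X<\de)\ge e^{-1}-S(\de)$. This estimate is negative for small $\de$. At $\de=1$ it is about $0.157$, while the bound of \cite{P1} is about $0.0027$ and $m(1)\approx0.228$.
\item[(ii)] Theorem 1.1 of \cite{P2}, which rests on the localization theorem of Fradelizi and Gu\'edon \cite{FG}, implies that our problem has a minimizer whose p.d.f.\ consists of at most two exponential pieces.
\item[(iii)] Grechuk and Zabarankin \cite{GZ} found the minimum of $P(-a<X<a)$ over $L$, leaving aside intervals not centered at the mean. For symmetric $X$, that problem goes back to Barthe and Koldobsky \cite{BK}.
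\end{itemize}

Our argument also applies under stronger concavity assumptions. For $s\in(0,1]$, let
\[
\ln_sx:=\frac{x^s-1}s,\qquad e_s(y):=\max(0,1+sy)^{1/s}.
\]
Here and below, expressions in $s$ are understood at $s=0$ as limits. For $s\in[0,1]$, a p.d.f.\ $f$ is \emph{$s$-concave} if $\{f>0\}$ is an interval on which $\ln_sf$ is concave. Let $L_s$ be the class of all $X\in L$ with an $s$-concave p.d.f., so that $L_0=L$, and put
\[
m_s(\de):=\inf_{X\in L_s}P(0<X<\de).
\]
For real $t>0$, let $Y_{s,t}$ have p.d.f.\ proportional to $e_s(-y)$ on $(y_-,y_+)$, where
\[
y_\pm:=(1-e^{\mp st})/s.
\]
This p.d.f.\ drops by the factor $e^{2t}$ across its support. Let $Y_{s,\infty}$ have p.d.f.\ proportional to $e_s(-y)$ on $(0,1/s)$. For $t\in(0,\infty]$, let $X_{s,t}\in L_s$ be the standardization of $Y_{s,t}$. Unless $(s,t)=(0,\infty)$, the p.d.f.\ of $X_{s,t}$ has the form
\begin{equation}\label{eq:family}
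v\,e_s(-\la x)\quad\text{on its support }(c-h,c+h),
\end{equation}
where $v,\la,c,h$ are positive elementary functions of $s$ and $t$. (The midpoint $c$ is positive because the p.d.f.\ decreases and the mean is $0$.)

\begin{theorem}\label{th:s}
Take $s\in(0,1]$ and put
\[
n:=1+\frac1s,\qquad\gamma_s:=\Big(\frac n{n+1}\Big)^n,\qquad\zeta:=\sqrt{n(n+2)}.
\]
Let $\de_n:=\zeta z_n$, where $z_n$ is the only root in $(0,1)$ of the equation
\begin{equation}\label{eq:zn}
\big(1+\tfrac12(n-1)(n+2)z\big)(1-z)^{n-1}=1.
\end{equation}
\begin{itemize}
\item[\rm(i)] If $0<\de<\de_n$, then there is exactly one $t\in(0,\infty)$ such that the parameters in \eqref{eq:family} satisfy
\begin{equation}\label{eq:stat}
(1+c\de)\,e_s(-\la\de)=1.
\end{equation}
For this $t$, the law of $X_{s,t}$ is the only minimizer, and
\[
m_s(\de)=\frac{v}{(1+s)\la}\big(1-(1-s\la\de)^n\big).
\]
\item[\rm(ii)] If $\de_n\le\de<\zeta$, then the law of $X_{s,\infty}$ is the only minimizer, and
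\[
m_s(\de)=\gamma_s\big(1-(1-\de/\zeta)^n\big).
\]
\item[\rm(iii)] If $\de\ge\zeta$, then $m_s(\de)=\gamma_s$, and $X_{s,\infty}$ attains this value.
\end{itemize}
\end{theorem}

By Brunn's theorem, the one-dimensional marginals of the uniform distribution on a convex body in $\R^n$ have $\frac1{n-1}$-concave p.d.f.'s. For $s=\frac1{n-1}$, the r.v.'s $X_{s,t}$ are the standardized axial marginals of truncated cones ($t<\infty$) and of cones ($t=\infty$). This gives a version of Gr\"unbaum's inequality for slabs, in which $|\cdot|$ denotes volume.

\begin{corollary}\label{cor:body}
Let $B\subset\R^n$, $n\ge2$, be a convex body with centroid $0$. Let $\omega$ be a unit vector and $\sigma_\omega^2:=|B|^{-1}\int_B\langle x,\omega\rangle^2dx$. Then, for each real $\de>0$,
\[
\big|\{x\in B\colon0<\langle x,\omega\rangle<\de\sigma_\omega\}\big|\ge m_{1/(n-1)}(\de)\,|B|.
\]
Equality is attained by a truncated cone if $\de<\de_n$, and by a cone if $\de\ge\de_n$.
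\end{corollary}

The cone is the $n$-dimensional counterpart of the exponential law. So the $n$-dimensional counterpart of the conjecture in \cite{P1} holds precisely when $\de\ge\de_n$. For instance, $\de_2=\sqrt2$. Also, $\de_n\sim\ln n$ as $n\to\infty$, since for fixed $A>0$ the left side of \eqref{eq:zn} at $z=A(\ln n)/n$ is $n^{1-A+o(1)}$.

The proof is variational. A first-variation formula like that of Lemma~\ref{lem:var}, and the truncation argument that bounds the support of an extremizer, appear for symmetric intervals in \cite[Section 4]{GZ}. Counting zeros of a Lagrangian to restrict the shape of an extremizer is the idea of \cite[Theorem 1.4]{P2}. The two main steps specific to our problem are Lemma~\ref{lem:sign}, which excludes the sign pattern that would allow a second piece, and Lemmas~\ref{lem:H}--\ref{lem:Delta}, which give uniqueness.

\section{Proofs of Theorems~\ref{th:main} and~\ref{th:s}}

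Fix $s\in[0,1]$ and a real $\de>0$, and put $\gamma_0:=1/e$. Note that $\gamma_s$ increases in $s$, up to $\gamma_1=4/9$. We take $s$-concave p.d.f.'s to be positive exactly on an open interval, called the support. Their values at its endpoints mean one-sided limits.

We need Gr\"unbaum's inequality in the known form
\begin{equation}\label{eq:Gr}
P(X>0)\ge\gamma_s\quad\text{for }X\in L_s.
\end{equation}
For $s=0$ this is part of \eqref{eq:known}. For $s>0$, we recall the standard argument. With $T(x):=P(X>x)$, the function $T^{1/n}$ is concave on the support by Borell's theorem \cite{B}. So Jensen's inequality gives $T(0)^{1/n}\ge E\,T(X)^{1/n}=n/(n+1)$.

For $s>0$, the p.d.f.\ of $X_{s,\infty}$ is proportional to $(\zeta-x)^{n-1}$ on $(-\zeta/n,\zeta)$, while $X_{0,\infty}$ is centered exponential. Hence
\begin{equation}\label{eq:cone}
m_s(\de)\le P(0<X_{s,\infty}<\de)=
\begin{cases}
\gamma_s\big(1-\max(0,1-\de/\zeta)^n\big)&\text{if }s>0,\\
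\gamma_0(1-e^{-\de})&\text{if }s=0.
\end{cases}
\end{equation}

For a function $g\ge0$ with $0<\int(1+x^2)g<\infty$, let $\Phi(g):=P(0<X_g<\de)$, where $X_g$ is the standardization of a r.v.\ with p.d.f.\ proportional to $g$. If $g$ is $s$-concave, then $\Phi(g)\ge m_s(\de)$.

\begin{lemma}\label{lem:var}
Let $X\in L$ have a p.d.f.\ $f$ whose support contains $[0,\de]$. Put
\begin{equation}\label{eq:Q}
\begin{gathered}
p:=P(0<X<\de),\qquad v:=f(0),\qquad u:=f(\de),\\
Q(x):=-p+(u-v)x+\frac{\de u}2(x^2-1),\qquad\varphi:=1_{(0,\de)}+Q.
\end{gathered}
\end{equation}
Suppose that functions $g_j\ge0$ converge to $f$ uniformly on a neighborhood of $[0,\de]$ and that $\ep_j:=\int(1+x^2)|g_j-f|\to0$. Then
\[
\Phi(g_j)=p+\int\varphi\,(g_j-f)+o(\ep_j).
\]
\end{lemma}

\begin{proof}
For $i=0,1,2$, let $\eta_i:=\int x^i(g_j-f)=O(\ep_j)$. The mean and standard deviation of the p.d.f.\ $g_j/(1+\eta_0)$ are
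\[
\mu=\eta_1+O(\ep_j^2),\qquad\sigma=1+\tfrac12(\eta_2-\eta_0)+O(\ep_j^2).
\]
Since $f$ is continuous at $0$ and $\de$,
\[
(1+\eta_0)\Phi(g_j)=\int_\mu^{\mu+\de\sigma}g_j
=\int_0^\de g_j+u\big(\mu+\de(\sigma-1)\big)-v\mu+o(\ep_j).
\]
Now divide by $1+\eta_0$.
\end{proof}

\begin{lemma}\label{lem:exist}
The infimum $m_s(\de)$ is attained, and $m_s(\de)<\de/\sqrt{12}$.
\end{lemma}

\begin{proof}
Every $X\in L$ has a unimodal p.d.f.\ bounded by $1$ and satisfies $P(|X|>x)\le e^{1-x}$; see \cite[Lemmas 5.5 and 5.7]{LV}. By Helly's selection theorem, some minimizing sequence of p.d.f.'s converges pointwise. The limit is $s$-concave. By the two bounds just quoted, the moments of orders $0,1,2$ and the integral over $(0,\de)$ pass to the limit. So the infimum is attained.

If $\de\ge\sqrt3$, then \eqref{eq:cone} gives $m_s(\de)\le\gamma_s<\frac12\le\de/\sqrt{12}$. If $\de<\sqrt3$, apply Lemma~\ref{lem:var} to the uniform p.d.f.\ $f$ on $(-\sqrt3,\sqrt3)$ and to $g_\ep(x):=f(x)e_s(-\ep x)$ with $\ep\downarrow0$. Here $Q$ is even, so that
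\[
m_s(\de)\le\Phi(g_\ep)=\frac\de{\sqrt{12}}-\ep\int_0^\de xf(x)\,dx+o(\ep)<\frac\de{\sqrt{12}}
\]
for small $\ep>0$.
\end{proof}

In the next two lemmas we assume that
\begin{equation}\label{eq:less}
m_s(\de)<\gamma_s.
\end{equation}
By \eqref{eq:cone}, this holds if $s=0$, and also if $s>0$ and $\de<\zeta$. Let $X\in L_s$ be any minimizer, with p.d.f.\ $f$ and support $(\alpha,\beta)$. By \eqref{eq:Gr} and \eqref{eq:less}, $\alpha<0<\de<\beta$, so we may use the notation \eqref{eq:Q}. Lemma~\ref{lem:exist} and \eqref{eq:known} give $\de\min(u,v)\le p<\de v$. Therefore
\begin{equation}\label{eq:uv}
0<u<v.
\end{equation}

\begin{lemma}\label{lem:sign}
Under \eqref{eq:less}, the endpoints $\alpha,\beta$ are finite, $Q(\alpha)\le0$, and $Q(\beta)\le0$. Moreover, there is $x_1\in(0,\de]$ such that $\varphi>0$ on $(0,x_1)$ and $\varphi<0$ on $(\alpha,0)\cup(x_1,\beta)$.
\end{lemma}

\begin{proof}
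Suppose that $\beta=\infty$, or that $\beta<\infty$ and $Q(\beta)>0$. Then $Q(x)/(1+x^2)$ is bounded below by a positive constant near $\beta$. By Lemma~\ref{lem:var}, as $y\uparrow\beta$,
\[
\Phi(f1_{(\alpha,y)})=p-\int_y^\beta Qf+o\Big(\int_y^\beta(1+x^2)f\Big).
\]
This is eventually less than $p$, contrary to minimality. The same reasoning applies at $\alpha$. This proves the first assertion. Since $Q$ is strictly convex, it follows that $Q<0$ on $(\alpha,\beta)$.

The minimum of $Q$ is attained at $x_*:=(v-u)/(\de u)$. We claim that
\begin{equation}\label{eq:claim}
x_*\ge\de\quad\text{or}\quad1+Q(x_*)>0.
\end{equation}
Given \eqref{eq:claim}, the function $1+Q$ is strictly decreasing or positive on $[0,\de]$. So $\varphi$ has the stated signs for some $x_1\in[0,\de]$, and $x_1>0$ because $\int\varphi f=0$.

Suppose that \eqref{eq:claim} fails, and put $w:=\de v$. By \eqref{eq:uv},
\[
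1\le-Q(x_*)=p+\frac{\de u}2+\frac{(v-u)x_*}2<p+\frac w2,
\]
so that
\begin{equation}\label{eq:w}
w>2(1-\gamma_s).
\end{equation}
Next, $x_*<\de$ and \eqref{eq:known} yield $v/u<1+\de^2\le1+12w^2$. For $\rho\in(0,1)$, let
\[
M_s(\rho):=\int_0^1(1-x+x\rho^s)^{1/s}dx=\frac{s(1-\rho^{1+s})}{(1+s)(1-\rho^s)};
\]
in particular, $M_0(\rho)=(1-\rho)/\ln(1/\rho)$. The integrand is a power mean, so $M_s(\rho)$ is nondecreasing in $\rho$ and in $s$. The $s$-concavity of $f$ on $[0,\de]$ now gives
\begin{equation}\label{eq:F}
\gamma_s>p\ge wM_s(u/v)\ge F(s,w):=wM_s\Big(\frac1{1+12w^2}\Big).
\end{equation}

The function $F$ is nondecreasing in $s$. It is also nondecreasing in $w$. Indeed, with $e^{2y}:=1+12w^2$,
\[
F(s,w)=\frac w{\sqrt{1+12w^2}}\int_0^1\big((1-x)e^{sy}+xe^{-sy}\big)^{1/s}dx.
\]
The first factor increases in $w$. The integral is even in $y$ and has an integrand log-convex in $y$, so it is nondecreasing in $y\ge0$.

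We now split $[0,1]$ into three ranges. In the table, the third column comes from \eqref{eq:w}, and the fourth from the monotonicity of $F$.
\[
\begin{array}{c|c|c|c}
\text{range of }s&\text{upper bound on }\gamma_s&\text{lower bound on }w&\text{lower bound on }F(s,w)\\ \hline
{[0,1/7]}&(8/9)^8<0.39&1.22&F(0,1.22)=0.393\ldots\\
{[1/7,1/3]}&(4/5)^4<0.41&1.18&F(1/7,1.18)=0.421\ldots\\
{[1/3,1]}&4/9<0.445&1.11&F(1/3,1.11)=0.449\ldots
\end{array}
\]
In each row $F(s,w)>\gamma_s$, which contradicts \eqref{eq:F}. This proves \eqref{eq:claim}.
\end{proof}

\begin{lemma}\label{lem:shape}
Under \eqref{eq:less}, the minimizer $X$ has the distribution of $X_{s,t}$ for some $t\in(0,\infty]$, with $t<\infty$ if $s=0$. Its parameters in \eqref{eq:family} satisfy
\begin{equation}\label{eq:statineq}
(1+c\de)\,e_s(-\la\de)\le1,\quad\text{with equality if }t<\infty.
\end{equation}
\end{lemma}

\begin{proof}
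Let $V:=\ln_sf$ on $(\alpha,\beta)$, and let $\ell$ be the affine function that agrees with $V$ at $0$ and $x_1$. By concavity, $\ell\le V$ on $[0,x_1]$ and $\ell\ge V$ on the rest of $(\alpha,\beta)$. So $\varphi\,(\ell-V)\le0$ on $(\alpha,\beta)$, by Lemma~\ref{lem:sign}.

For $\ep\in[0,\frac12]$, consider the $s$-concave function
\[
g_\ep:=e_s\big((1-\ep)V+\ep\ell\big)1_{(\alpha,\beta)}.
\]
On the bounded interval $(\alpha,\beta)$ it is positive, and $\partial_\ep g_\ep=g_\ep^{1-s}(\ell-V)$ is bounded uniformly in $\ep$. For $s>0$ this holds because $V$ is bounded, and for $s=0$ because $f^{1/2}|\ln f|$ is bounded. Lemma~\ref{lem:var} and dominated convergence give
\[
\Phi(g_\ep)=p+\ep\int_\alpha^\beta\varphi\,(\ell-V)f^{1-s}+o(\ep).
\]
By minimality, the integral is nonnegative. Since its integrand is nonpositive and $\varphi\ne0$ almost everywhere, $V=\ell$ on $(\alpha,\beta)$.

Thus $f(x)=v\,e_s(-\la x)$ on $(\alpha,\beta)$, and $\la>0$ by \eqref{eq:uv}. So $X$ is distributed as $X_{s,t}$, where $e^{2t}=f(\alpha)/f(\beta)$. If $s=0$, then $f(\beta)>0$ and $t<\infty$.

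Since $f(\alpha)>0$, we may extend $f$ to $(\alpha-\ep,\beta)$ by the same formula, keeping it $s$-concave. By Lemma~\ref{lem:var}, this changes $\Phi$ by $\ep f(\alpha)Q(\alpha)+o(\ep)$. Hence $Q(\alpha)\ge0$, and so $Q(\alpha)=0$ by Lemma~\ref{lem:sign}. Likewise $Q(\beta)=0$ if $t<\infty$, while $Q(\beta)\le0$ in all cases. Now \eqref{eq:statineq} follows from the identity
\[
\frac{Q(\beta)-Q(\alpha)}{\beta-\alpha}=u-v+\de uc=v\big((1+c\de)e_s(-\la\de)-1\big).\qedhere
\]
\end{proof}

We next study how the parameters in \eqref{eq:family} depend on $t$. Neither $\de$ nor \eqref{eq:less} plays a role in the following lemma.

\begin{lemma}\label{lem:H}
The functions $\la$ and $H:=1/\la-1/c$ are positive and strictly increasing in $t\in(0,\infty)$.
\end{lemma}

\begin{proof}
Let $f$ now be the p.d.f.\ \eqref{eq:family} of $X_{s,t}$, with $\alpha:=c-h$ and $\beta:=c+h$. Let $\mu$ and $\sigma$ be the mean and standard deviation of $Y_{s,t}$. Put
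\[
k:=1+s,\qquad\kappa:=1+3s,\qquad\xi:=\frac1\la=\frac{1-s\mu}\sigma,\qquad R:=c\xi>0,
\]
\[
a:=(\xi-s\alpha)f(\alpha)>0,\qquad b:=(\xi-s\beta)f(\beta)>0.
\]

\emph{Step 1: differential equations.} The derivative of $(\xi-sx)f(x)$ in $x$ is $-kf(x)$. Integrating by parts against $1,x,x^2$, we get
\[
a-b=k,\qquad b\beta-a\alpha=\xi,\qquad a\alpha^2-b\beta^2=\kappa.
\]
In terms of $c$ and $h$, the last two identities become
\begin{equation}\label{eq:ids}
(a+b)h=\xi+kc,\qquad k(h^2-c^2)=\kappa+2R.
\end{equation}
Consequently,
\begin{equation}\label{eq:pos}
\xi^2-k\kappa=(\xi+kc)^2-k^2h^2=4abh^2>0.
\end{equation}

Let primes denote derivatives in $t$. The endpoints of the support of $Y_{s,t}$ move with velocities $y_-'=-\sigma(\xi-s\alpha)$ and $y_+'=\sigma(\xi-s\beta)$. So mass is added at these endpoints at the relative rates $a$ and $b$, and
\[
\mu'/\sigma=a\alpha+b\beta,\qquad2\sigma'/\sigma=a(\alpha^2-1)+b(\beta^2-1).
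\]
By $a-b=k$ and \eqref{eq:ids},
\begin{align*}
h\mu'/\sigma&=c(\xi+kc)-kh^2=-(R+\kappa),\\
h\sigma'/\sigma&=\tfrac12(\xi+kc)(c^2+h^2-1)-kch^2=\xi(R+s)/k-(1+2s)c.
\end{align*}
Differentiating $\xi=(1-s\mu)/\sigma$ and $c=\big(\frac12(y_-+y_+)-\mu\big)/\sigma$ gives
\[
\xi'=-s\mu'/\sigma-\xi\sigma'/\sigma,\qquad c'=-sh-\mu'/\sigma-c\sigma'/\sigma.
\]
Substituting, and using \eqref{eq:ids} once more, we obtain
\begin{equation}\label{eq:ode}
\begin{aligned}
kh\xi'&=(R+s)(k\kappa-\xi^2),\\
khc'&=k^2c^2+\kappa+(1-2s)R-R^2.
\end{aligned}
\end{equation}
By \eqref{eq:pos}, $\xi'<0$. So $\la$ is strictly increasing.

\emph{Step 2: critical points of $H$.} Put $r:=R-1=cH>-1$. Since $H'=\xi'+c'/c^2$, equations \eqref{eq:ode} yield
\begin{equation}\label{eq:H'}
khc^2H'=kc^2q_1(r)-r\,q_2(r),
\end{equation}
where
\[
q_1(r):=\kappa r+k(2+3s),\qquad q_2(r):=r^2+(4+s)r+4k.
\]
Both polynomials are positive for $r>-1$. Hence
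\begin{equation}\label{eq:imp}
H\le0\ \Longrightarrow\ H'>0.
\end{equation}
Where $H>0$, we may substitute $c=r/H$ on the right side of \eqref{eq:H'} to get
\begin{equation}\label{eq:psi}
khc^2H'=\frac{r\,q_2(r)}{H^2}\big(\psi(r)-H^2\big),\qquad\psi(r):=\frac{kr\,q_1(r)}{q_2(r)}.
\end{equation}
For $r>0$,
\[
\frac{d\psi}{dr}=k\,\frac{(2+8s)r^2+8k\kappa r+4k^2(2+3s)}{q_2(r)^2}>0.
\]
Consider a point where $H'=0$. There $H>0$ by \eqref{eq:imp}. Also $c'=-c^2\xi'>0$, and so $r'=c'H>0$. Thus $\psi(r)-H^2$ vanishes at this point and has a positive derivative in $t$. By \eqref{eq:psi},
\begin{equation}\label{eq:imp2}
H'=0\ \Longrightarrow\ H''>0.
\end{equation}

\emph{Step 3: conclusion.} The r.v.\ $X_{s,t}$ is also the standardization of a r.v.\ $U$ with p.d.f.\ proportional to $e_s(-\theta x)$ on $(-1,1)$, where $\theta:=\tanh(st)/s$. The mean of $U$ is odd in $\theta$, its standard deviation $\tau$ is even, and both are analytic near $\theta=0$. So, as $t\downarrow0$, we have $EU=-\theta/3+O(\theta^3)$ and $\tau=1/\sqrt3+O(\theta^2)$. Therefore both $c=-EU/\tau$ and $\la=\theta\tau/(1-s\theta EU)$ equal $\theta/\sqrt3+O(\theta^3)$. It follows that $H(0+)=0$.

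Suppose that $H'(t_1)\le0$ for some $t_1>0$. By \eqref{eq:imp2}, $H'$ changes sign from $-$ to $+$ at each of its zeros. Hence $H'<0$ on $(0,t_1)$. Then $H<0$ on $(0,t_1)$, which contradicts \eqref{eq:imp}. So $H'>0$ and $H>0$ on $(0,\infty)$.
\end{proof}

For $z\in(0,1/s)$, let
\[
G(z):=\frac1z\Big(\frac1{e_s(-z)}-1\Big).
\]
Since $1/e_s(-z)$ is strictly convex, $G$ is strictly increasing, and its range is $(1,\infty)$. By Lemma~\ref{lem:H}, $c/\la>1$ for $t<\infty$. If $s>0$ and $t=\infty$, then
\begin{equation}\label{eq:coneparam}
\la=\frac{n-1}\zeta,\qquad c=\frac{(n-1)\zeta}{2n},\qquad\frac c\la=\frac{n+2}2>1.
\end{equation}
In both cases we may define $\Delta(t)>0$ by
\[
G\big(\la\Delta(t)\big)=c/\la.
\]
Then \eqref{eq:stat} is equivalent to $\de=\Delta(t)$, and the inequality in \eqref{eq:statineq} is equivalent to $\de\ge\Delta(t)$.

\begin{lemma}\label{lem:Delta}
The function $\Delta$ is strictly increasing on $(0,\infty)$. If $s>0$, then \eqref{eq:zn} has exactly one root in $(0,1)$, and $\Delta(t)<\Delta(\infty)=\de_n<\zeta$ for all $t\in(0,\infty)$.
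\end{lemma}

\begin{proof}
We first show that $D(z):=(1-1/G(z))/z$ is nonincreasing. The inequality $dD/dz\le0$ is equivalent to $d(zG)/dz\le G^2$. Define $x>0$ by $e_s(-z)=e^{-2x}$. Then
\[
\frac{d(zG)}{dz}=e^{2(1+s)x},\qquad G=e^{(1+s)x}\,\frac{s\sinh x}{\sinh sx}.
\]
The last fraction is at least $1$ because $s\in[0,1]$, as required.

It follows that the expression
\[
y\,D(\la y)=\frac1\la\Big(1-\frac1{G(\la y)}\Big)
\]
is increasing in $y$ and nonincreasing in $\la$, as long as $0<\la y<1/s$. At $y=\Delta(t)$ it equals $H(t)$. Suppose that $t_1<t_2<\infty$ and $\Delta(t_2)\le\Delta(t_1)$. Since $\la(t_1)<\la(t_2)$, we get
\[
H(t_2)\le\Delta(t_2)\,D\big(\la(t_1)\Delta(t_2)\big)\le H(t_1),
\]
contrary to Lemma~\ref{lem:H}. So $\Delta$ is strictly increasing.

Let now $s>0$. As $t\to\infty$, we have $\theta\to1/s$ in Step 3 above, so $\la$ and $c$ tend to their values \eqref{eq:coneparam}. Hence $\Delta(t)\uparrow\Delta(\infty)$. Finally, by \eqref{eq:coneparam}, the substitution $\de=\zeta z$ turns \eqref{eq:stat} with $t=\infty$ into \eqref{eq:zn}. So $\Delta(\infty)/\zeta$ is the only root of \eqref{eq:zn} in $(0,1)$.
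\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $s=0$, so that \eqref{eq:less} holds and $X_{0,t}=X_t$. The r.v.\ $Y_{0,t}$ has mean $1-t\coth t$ and standard deviation $\sigma(t)$. Hence
\[
\la=\sigma(t),\qquad c=\frac{t\coth t-1}{\sigma(t)},\qquad v=K(t)\sigma(t).
\]
So \eqref{eq:t} is equivalent to \eqref{eq:stat}, that is, to $\Delta(t)=\de$.

By Lemma~\ref{lem:exist}, a minimizer exists. By Lemma~\ref{lem:shape}, every minimizer is distributed as $X_t$ for some root $t\in(0,\infty)$ of this equation. By Lemma~\ref{lem:Delta}, the root is unique. Since the support of the minimizer contains $[0,\de]$, the minimum equals $\int_0^\de ve^{-\la x}dx=m(\de)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:simple}]
Let $v$ and $\la$ be the parameters of $X_{t_\de}$, and let $K:=K(t_\de)=v/\la$. By \eqref{eq:known}, $v\ge1/\sqrt{12}$ and
\[
K=\int_0^\infty ve^{-\la x}dx\ge P(X_{t_\de}>0)\ge1/e.
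\]
Therefore
\[
m(\de)=\int_0^{\de v}e^{-y/K}dy\ge\int_0^{\de/\sqrt{12}}e^{-ey}dy=\frac{1-e^{-e\de/\sqrt{12}}}e.
\]
The first inequality in \eqref{eq:simple} follows from $1-e^{-x}\ge x/(1+x)$ for $x\ge0$. The last one follows from Lemma~\ref{lem:exist} and \eqref{eq:cone}, because by Theorem~\ref{th:main} the centered exponential law is not a minimizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:s}]
A minimizer exists by Lemma~\ref{lem:exist}. If \eqref{eq:less} holds, then Lemmas~\ref{lem:shape} and~\ref{lem:Delta} show that every minimizer is distributed as some $X_{s,t}$, where
\begin{equation}\label{eq:alt}
\text{either}\quad t<\infty\ \text{ and }\ \de=\Delta(t)<\de_n,\qquad\text{or}\quad t=\infty\ \text{ and }\ \de\ge\de_n.
\end{equation}

If $\de<\zeta$, then \eqref{eq:less} does hold. Since $\Delta$ is strictly increasing, \eqref{eq:alt} determines $t$ uniquely. Integrating \eqref{eq:family} over $(0,\de)$ gives (i), and \eqref{eq:cone} gives (ii).

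If $\de\ge\zeta$, then $P(0<X_{s,\infty}<\de)=\gamma_s$ by \eqref{eq:cone}. Were \eqref{eq:less} true, \eqref{eq:alt} would make $X_{s,\infty}$ a minimizer, a contradiction. So $m_s(\de)=\gamma_s$, which proves (iii).
\end{proof}

\end{document}
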